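\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\AM}{\overline{\mathrm{MSE}}}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\textbf{What REML Standard Errors Measure in Functional Mixed Models}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract} Functional mixed models are commonly fitted by restricted maximum likelihood (REML) within a convenient family of covariances, and the model-based standard errors are attached to the predicted curves. The family need not contain the truth. This article determines what the standard errors then measure. We prove a balance law for general covariance families with finitely many parameters. As the number $m$ of observations per curve grows, the actual squared prediction error plus an observable log-determinant is asymptotically equal to the average of the mean square errors over all smaller numbers of observations. For cubic spline models the log-determinant term is three times the reported variance. The reported variance therefore measures how much the error has fallen, rather than how large it is. The law gives necessary and sufficient conditions for the standard errors to be valid. It shows that nominal 95\% smoothing spline intervals cover 74\% of the values of Ornstein--Uhlenbeck curves in the limit, and it gives the exact error of Mat\'ern prediction variances with a nugget. It also yields a corrected estimator of the mean square error that needs one additional fit.

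\medskip
\textbf{keywords} Functional mixed models; Learning curve; Marginal likelihood; Misspecification; Prediction interval; Regular variation; Smoothing splines.

\section{Introduction}

Functional mixed models describe a sample of noisy curves through fixed coefficient functions and subject-specific random functions (Guo, 2002a; Morris and Carroll, 2006; Chen and Wang, 2011). One of their main uses is to predict the curve of each subject. The usual procedure estimates a few covariance parameters by REML and reports the prediction variance of the fitted model. Smoothing spline intervals and kriging intervals are produced in the same way.

When the covariance model is correct, the effect of estimating its parameters is a second-order matter (Kackar and Harville, 1984; Prasad and Rao, 1990). Maiti, Safikhani and Zhong (2018) developed corrections of this kind for functional mixed models. They also raised a more basic question. The subject-specific intervals of Guo (2002a), which follow Wahba (1983), had no theoretical validation that they could verify, and these intervals undercovered badly in their simulations. Guo's model treats every random curve as an integrated Wiener process. The question is thus what a REML prediction variance means when the curves come from some other process.

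Partial answers are available. Nychka (1988) and Marra and Wood (2012) explained why spline intervals often have good coverage on average across a smooth function. Wahba (1985), Stein (1993) and Krivobokova (2013) studied likelihood-based smoothing, including its tendency to undersmooth very regular functions. The closest results are those of Szab\'o, van der Vaart and van Zanten (2015) and Sniekers and van der Vaart (2015). They prove that empirical Bayes credible sets cover after inflation by a sufficiently large constant, provided the truth satisfies a polished tail condition. This is a sufficient condition for the variance to have the right order, and it leaves the constant open. For noiseless data, Karvonen and Bachoc (2021) show that estimating the scale gives the right order, and Kirchner and Bolin (2022) characterize asymptotically optimal prediction. Rivera (2026) observes that no analogous characterization is available in the presence of a nugget.

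We prove an asymptotic identity that needs neither a tail condition nor self-similarity. It allows several smoothing parameters, estimated range and smoothness, an unknown error variance, fixed effects and irregular designs. Let $\hat R_m$ be the actual average squared error with $m$ observations per curve, $\MSE_m$ its expectation, and $\hat V_m$ the average reported variance. For Guo's cubic spline model the identity reads
\begin{equation}\label{intro}
\hat R_m+3\hat V_m=\{1+o_p(1)\}\,\frac1m\sum_{k\le m}\MSE_k .
\end{equation}
It follows that $\hat V_m/\hat R_m\to1$ if and only if $\MSE_m$ is regularly varying with index $-3/4$. Curves of smoothness $\alpha<2$ have their error understated by the factor $3/(2\alpha)$. For an exact power-law spectrum in a sequence model, such a constant can be found by direct integration, and we claim no novelty for that calculation. The contribution is the general identity and the converse statements that it yields.

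Two ideas in the proof come from elsewhere. The link between Gaussian likelihood and integrated estimation error is related to the mismatched estimation formula of Verd\'u (2010). Here it is combined with optimization over a cone of covariances. The treatment of the random design follows the operator method of Caponnetto and De Vito (2007). Section \ref{models} introduces the model and states the general results. Section \ref{findings} works them out for spline and Mat\'ern models, and Section \ref{discussion} discusses their limits. All proofs are in the Appendix.

\section{Models and Estimation}\label{models}

For $i=1,\dots,n$ and $j=1,\dots,m$ we observe
\begin{equation}\label{model}
Y_{ij}=A_{ij}+e_{ij},\qquad A_{ij}=W_{ij}^T\theta+\nu_i(t_{ij}).
\end{equation}
The target is the mixed effect $A_{ij}$. The design points $t_{ij}$ are independent with law $\mu$, and the errors are independent $N(0,\sigma^2)$ with $\sigma^2>0$ unknown. A design point may include covariates, so that $Z^T\nu_i(t)$ is a random curve in the sense of (\ref{model}). Fixed coefficient functions are expanded in a finite basis, whose size may grow. Put $N=nm$, and let $p$ be the rank of the matrix $W$ with rows $W_{ij}^T$. The design (including $W$), the curves and the errors are mutually independent.

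Limits are taken as $m\to\infty$, with $n=n(m)$, in either of two settings. Below, $C_0$ and $0<\delta<1$ are fixed constants.
\begin{itemize}
\item[(G)] The $\nu_i$ are independent copies of a jointly measurable centered Gaussian process $\nu$ with bounded variance function. Also $n\le m^{C_0}$, and $p\le p_m$ for a nonrandom $p_m$ with $(p_m+\log m)/n\to0$.
\item[(F)] There is one curve, $p=0$, and $\nu_1=\nu$ is a bounded nonrandom function.
\end{itemize}
Setting (G) is the functional mixed model. Setting (F) is the original problem of Wahba (1983).

\subsection{Estimation of the covariance and the mixed effects}

Let $\K$ be a family of bounded measurable covariance kernels with separable reproducing kernel Hilbert spaces. We assume that $\K$ is closed under multiplication by positive constants. The working model gives $\nu_i$ the covariance $\sigma^2\Lambda/m$, with $\Lambda\in\K$. Under it $Y$ has covariance $\sigma^2\Sigma$, where $\Sigma$ is block diagonal with blocks
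$$\Sigma_i=I+m^{-1}\big(\Lambda(t_{ij},t_{il})\big)_{j,l\le m}.$$
Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the range of $W$, and put $P=Q(Q^T\Sigma Q)^{-1}Q^T$. The REML estimator $\hat\Lambda$ minimizes
$$\ell(\Lambda)=(N-p)\log(Y^TPY)+\log\det(Q^T\Sigma Q)$$
over a search set $\K_m\subset\K$. Minimization to within $1$ is enough. With $\Sigma$ and $P$ evaluated at $\hat\Lambda$, the error variance estimate, the empirical best linear predictor and its reported variances are
$$\hat\sigma^2=\frac{Y^TPY}{N-p},\qquad \hat A=(I-P)Y,\qquad \hat v_{ij}=\hat\sigma^2(I-P)_{ij,ij}.$$
We compare three quantities:
$$\hat R_m=\frac1N\sum_{i,j}(\hat A_{ij}-A_{ij})^2,\qquad
\hat V_m=\frac1N\sum_{i,j}\hat v_{ij},\qquad
\hat L_m=\frac{\hat\sigma^2}{N}\big\{\log\det\Sigma-\tr(I-\Sigma^{-1})\big\}.$$
The last two are computed from the fit. Write $\MSE_m=E\hat R_m$ and $\AM_m=m^{-1}\sum_{k\le m}\MSE_k$. The sum may start at any fixed $k$ beyond which the procedure is defined. The sequence $\MSE_k$ is the learning curve of the procedure, with the covariance re-estimated at every $k$.

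\subsection{Assumptions}

Let $\|\cdot\|$ be the norm of $L^2(\mu)$ and $|\cdot|_\Lambda$ the reproducing kernel norm of $\Lambda$. Regard $\Lambda$ as an operator on $L^2(\mu)$ and define
$$S_\Lambda=\Lambda(I+\Lambda)^{-1},\qquad c(\Lambda)=\log\det(I+\Lambda)-\tr S_\Lambda=\sum_{j\ge2}\frac{\tr S_\Lambda^j}{j},$$
$$\omega(\Lambda)=E\min_g\{\|\nu-g\|^2+|g|_\Lambda^2\}=E\langle\nu,(I-S_\Lambda)\nu\rangle .$$
Denote the minimizing $g$ by $\nu_\Lambda$, and put $u_\Lambda=\nu-\nu_\Lambda$ and $B_\Lambda(t)=Eu_\Lambda(t)^2$. The diagonal of the kernel of $S_\Lambda$ is
$$v_\Lambda(t)=\sup\{g(t)^2:\|g\|^2+|g|_\Lambda^2\le1\},$$
and we write $w_\Lambda(t)$ for that of $S_\Lambda^2$. Finally, for $x>0$ let
$$H_x(\Lambda)=x\,\omega(\Lambda)+\sigma^2c(\Lambda),\qquad F(x)=\inf_{\Lambda\in\K}H_x(\Lambda).$$
The function $F$ is concave and nondecreasing, and $F(x)\le xE\|\nu\|^2$. Its right derivative is $F'$. Put $\eta_m=\exp(-\sqrt{\log m})$. We assume the following.
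\begin{itemize}
\item[(A1)] $\sup_t v_{s\Lambda}(t)\le C_0\{1+s^\delta c(\Lambda)\}$ for all $\Lambda\in\K$ and $0<s\le1$.
\item[(A2)] $m^\delta\le F(m)\le m^{1-\delta}$ for all large $m$.
\item[(A3)] Each $\Lambda\in\K_m$ has $c(\Lambda)\le m\eta_m$ and $\|\Lambda\|_\infty\le m^{C_0}$. The set $\K_m$ contains an $m^{-2}$-net in the supremum norm with at most $m^{C_0}$ members, and $\inf_{\K_m}H_m\sim F(m)$.
\end{itemize}
Assumption (A1) is a Sobolev inequality for the working kernels. Assumption (A2) excludes parametric and subpolynomial rates of convergence. Assumption (A3) says that finitely many parameters are searched over a wide range which stops short of interpolation. All three are verified in Section \ref{findings}.

\subsection{Prediction mean square error}

\begin{theorem}\label{law}
In setting (G) or (F), under (A1)--(A3), we have $\AM_m\sim F(m)/m$ and
\begin{equation}\label{balance}
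\hat R_m+\hat L_m=\{1+o_p(1)\}\,\AM_m .
\end{equation}
Moreover, there is a constant $C$ such that for every $0<\epsilon<1$, with probability tending to one, $\AM_m\le C\hat R_m$ and
$$(1-\epsilon)F'\{(1+\epsilon)m\}\le\hat R_m\le(1+\epsilon)F'\{(1-\epsilon)m\}.$$
\end{theorem}

The law has a simple reading. With $x$ observations per curve, the working covariance $\sigma^2\Lambda/m$ predicts the error $V(x)=\sigma^2\tr S_{x\Lambda/m}/x$, and
$$\frac{\sigma^2c(\Lambda)}{m}=\frac1m\int_0^mV(x)\,dx-V(m).$$
So (\ref{balance}) says that the fitted model gets one feature of the true learning curve right: the drop from its average height to its present height. The present height is right only if the two curves agree in shape to the extent described next. Recall that a positive sequence $a_m$ is regularly varying with index $\rho$ if $a_{\lfloor sm\rfloor}/a_m\to s^\rho$ for all $s>0$.

\begin{theorem}\label{iff}
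Under the assumptions of Theorem \ref{law}:
\begin{itemize}
\item[(a)] $\hat R_m=O_p(\hat V_m)$ if and only if $\limsup_m\AM_{2m}/\AM_m<1$.
\item[(b)] For $0<a<\infty$, $\hat L_m/\hat R_m\to a$ in probability if and only if $\MSE_m$ is regularly varying with index $-a/(1+a)$. In that case $\hat R_m/\MSE_m\to1$ in probability.
\end{itemize}
\end{theorem}

\subsection{Prediction intervals and a corrected estimator}

Refit the model to the first $\lfloor m/2\rfloor$ observations of each subject, and call the resulting log-determinant statistic $\hat L_m'$. Define
$$\hat\rho=\log_2\frac{\hat L'_m}{\hat L_m},\qquad \widetilde{\mathrm{mse}}=\frac{1-\hat\rho}{\hat\rho}\,\hat L_m ,$$
with $\widetilde{\mathrm{mse}}=\hat V_m$ if $\hat\rho\notin(0,1)$. Following Wahba (1983), we measure coverage by the proportion
$$\mathrm{CP}(\kappa)=\frac1N\sum_{i,j}1\big\{|\hat A_{ij}-A_{ij}|\le z(\kappa\hat v_{ij})^{1/2}\big\},$$
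where $z>0$ is fixed. The usual intervals have $\kappa=1$. To pass from variances to coverage we need the errors to be evenly spread over the design.
\begin{itemize}
\item[(H)] Whenever $\Lambda_m\in\K_m$ and $H_m(\Lambda_m)\sim F(m)$, the functions $v_{\Lambda_m}$ and $mB_{\Lambda_m}+\sigma^2w_{\Lambda_m}$ differ from their means by $o\{F(m)\}$ in $L^1(\mu)$.
\end{itemize}

\begin{theorem}\label{cover}
Suppose that the assumptions of Theorem \ref{law} hold.
\begin{itemize}
\item[(a)] If $\MSE_m$ is regularly varying with index in $(-1,0)$, then $\widetilde{\mathrm{mse}}/\MSE_m\to1$ in probability.
\item[(b)] In setting (G), under (H), for every nonnegative $\kappa=O_p(1)$,
$$\mathrm{CP}(\kappa)=2\Phi\big\{z(\kappa\hat V_m/\hat R_m)^{1/2}\big\}-1+o_p(1).$$
If the condition in (a) also holds, the choice $\kappa=\widetilde{\mathrm{mse}}/\hat V_m$ gives limiting coverage $2\Phi(z)-1$.
\end{itemize}
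\end{theorem}

\section{Findings for Standard Models}\label{findings}

\subsection{The intervals of Guo (2002a)}

Let the design point be $(t,Z)$, with $t$ uniform on $[0,1]$. The vector $Z\in\mathbb R^q$ is bounded and independent of $t$, and $EZZ^T$ is positive definite. Fix an integer $r\ge1$; cubic splines have $r=2$. Let $\Gamma$ be the covariance of the $(r-1)$-fold integrated Wiener process and $\psi(t)=(1,t,\dots,t^{r-1})^T$. The working kernels are
$$\Lambda\{(t,Z),(t',Z')\}=\sum_{l=1}^qZ_lZ_l'\{\tau_l\Gamma(t,t')+\psi(t)^T\Omega_l\psi(t')\}.$$
Here $\tau_l\ge0$, and $\Omega_l$ ranges over all nonnegative definite matrices, or only over the diagonal ones. The search set is given by $c(\Lambda)\le m\eta_m$ and $\|\Omega_l\|\le m^{2r+2}$. The true random effect is $Z^T\nu(t)$. We assume that $E\|\nu\|_{H^s}^2<\infty$ for some $s>0$, and that $\nu$ is not almost surely a polynomial of degree less than $r$.

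For $q=1$ and $Z\equiv1$, define the approximation error at bandwidth $h$ and the local smoothness by
$$\omega_*(h)=E\min_g\{\|\nu-g\|^2+h^{2r}\|g^{(r)}\|^2\},\qquad \alpha(h)=\frac{h\omega_*'(h)}{2\omega_*(h)}\in(0,r).$$
Let $\phi_j$ be the eigenfunctions of the penalty $\|g^{(r)}\|^2$ in $L^2[0,1]$, ordered by increasing eigenvalue, and put $\gamma_j=E\langle\nu,\phi_j\rangle^2$. Write $\hat h=\hat\tau^{-1/(2r)}$.

\begin{theorem}\label{guo}
Consider this model in setting (G) or (F).
\begin{itemize}
\item[(a)] For every $q$, (A1)--(A3) hold and $\hat L_m=(2r-1)\hat V_m+o_p(\hat R_m)$. Hence (\ref{intro}) holds with $2r-1$ in place of $3$. Also $\hat V_m/\hat R_m\to1$ in probability if and only if $\MSE_m$ is regularly varying with index $-(2r-1)/(2r)$.
\item[(b)] For $q=1$ and $Z\equiv1$,
\begin{equation}\label{local}
\frac{\hat V_m}{\hat R_m}=\frac{\alpha(\hat h)}{r-1/2}+o_p(1).
\end{equation}
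We have $\hat R_m=O_p(\hat V_m)$ if and only if $\liminf_{h\to0}\alpha(h)>0$. For $\alpha>0$, the ratio (\ref{local}) converges in probability to $\alpha/(r-1/2)$ if and only if $\omega_*$ is regularly varying at zero with index $2\alpha$. When $\alpha<r$, this holds if and only if $\sum_{j>k}\gamma_j$ is regularly varying in $k$ with index $-2\alpha$.
\item[(c)] In setting (G), with $q=1$ and $Z\equiv1$, suppose that $\nu=X+\nu_0$. Here $X$ is a nonzero multiple of fractional Brownian motion or of one of its iterated integrals, with self-similarity index $\alpha<r$, and $E\|\nu_0\|_{H^s}^2<\infty$ for some $s>\alpha$. Alternatively, suppose that $E\|\nu\|_{H^r}^2<\infty$ and put $\alpha=r$. In both cases (H) holds and, in probability,
$$\mathrm{CP}(1)\to2\Phi\Big(z\sqrt{\frac{\alpha}{r-1/2}}\Big)-1,\qquad \mathrm{CP}(\widetilde{\mathrm{mse}}/\hat V_m)\to2\Phi(z)-1.$$
\end{itemize}
\end{theorem}

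The polished tail condition implies $\liminf\alpha(h)>0$, as shown in the proof. Part (b) thus identifies the exact condition behind that sufficient one. It also shows that the reported variance never exceeds the actual error by more than the factor $2r/(2r-1)$ in the limit, whereas it can understate the error by any factor.

Table \ref{tab} evaluates part (c) for cubic splines. The covariance $0.4^{|s-t|}$ in Case II of Maiti, Safikhani and Zhong (2018) is that of an Ornstein--Uhlenbeck process. This process is a Brownian motion plus an $H^1$ process, so it belongs to the column $\alpha=1/2$.

\begin{table}[ht]
\centering
\caption{Limits for nominal 95\% cubic spline intervals, computed from Theorem \ref{guo}.}\label{tab}
\begin{tabular}{lcccccc}
\hline\hline
Smoothness $\alpha$ & 1/4 & 1/2 & 3/4 & 5/4 & 3/2 & 2 ($H^2$ curves)\\
\hline
Actual error / reported variance & 6 & 3 & 2 & 1.2 & 1 & 0.75\\
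Coverage & 0.576 & 0.742 & 0.834 & 0.926 & 0.950 & 0.976\\
\hline
\end{tabular}
\end{table}

\subsection{Mat\'ern covariances}

Let $\mu$ be uniform on the $d$-dimensional torus. The working kernels are stationary, with Fourier coefficients $\tau(\varrho^2+|j|^2)^{-\alpha_w-d/2}$ for $j\in\mathbb Z^d$. The scale $\tau>0$ is free, and the search set is given by $c(\Lambda)\le m\eta_m$. The true process is stationary Gaussian, and its Fourier coefficients have variances $\gamma_j\sim C|j|^{-2\alpha-d}$, where $C,\alpha>0$.

\begin{theorem}\label{matern}
\begin{itemize}
\item[(a)] If $\alpha_w>0$ and $\varrho>0$ are fixed, then
$$\frac{\hat R_m}{\hat V_m}\to\frac{\alpha_w}{\min(\alpha,\alpha_w+d/2)}$$
in probability. This holds in setting (G), and in setting (F) for almost every path of the process.
\item[(b)] In setting (G), suppose that $\alpha_w$ and $\varrho$ are also estimated, over compact subintervals of $(0,\infty)$, and that the interval for $\alpha_w$ contains $\alpha$. Then $\hat R_m/\hat V_m\to1$ in probability.
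\end{itemize}
In setting (G), condition (H) holds in both cases.
\end{theorem}

For example, fitting smoothness $5/2$ to a field of smoothness $1/2$ understates the prediction error fivefold, in every dimension.

\section{Discussion}\label{discussion}

A misspecified covariance family affects the reported variance at first order, and (\ref{balance}) describes the effect exactly. No correction of smaller order than $\hat V_m$ can remove it. Within the class of Theorem \ref{guo}(c), Guo's intervals are asymptotically exact at smoothness $3/2$, mildly conservative for smoother curves, and too short for rougher ones. Estimating the smoothness, as in Theorem \ref{matern}(b), or using $\widetilde{\mathrm{mse}}$ restores calibration for power-law spectra.

The results have limits. They require $m\to\infty$, so they do not account for the particular coverage figures that Maiti, Safikhani and Zhong (2018) obtained with six observations per subject. They concern averages over the design and a fixed truth, with no claim of uniformity over a smoothness class. Guo also places spline priors on the fixed curves, whereas we expand those curves in a basis. An unstructured covariance of growing dimension is not covered by (A3). Finally, the balance law needs no regular variation, but our guarantee for the corrected estimator does.

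\appendix
\section{Appendix}
\subsection{Proofs}

The letter $C$ denotes a positive constant that may change. We drop the argument $\Lambda$ when it is clear, and write $H=H_m(\Lambda)$ and $\bar c=1+c(\Lambda)$. Let $\N$ be the net in (A3), enlarged by a kernel $\Lambda^*\in\K_m$ with $H_m(\Lambda^*)\sim F(m)$. An event is \emph{very likely} if it has probability $1-O(m^{-4})$. On such events, $o(\cdot)$ terms have nonrandom bounds that are uniform in $i$, $j$ and $\Lambda\in\N$. Every positive power of $\eta_m$ tends to zero faster than every power of $1/\log m$.

We use three published inequalities.
\begin{itemize}
\item[(I1)] (Pinelis, 1994.) Let $X_j$ be independent copies of a random element $X$ of a separable Hilbert space, with $|X|\le b$ and $E|X|^2\le v$. With probability at least $1-2e^{-x}$,
$$\Big|m^{-1}\sum_{j\le m}X_j-EX\Big|\le C\{(vx/m)^{1/2}+bx/m\}.$$
\item[(I2)] (Tropp, 2015, Theorem 7.7.1.) Let $\xi_j$ be independent copies of $\xi\in\ell^2$, with $|\xi|^2\le b$, $b\ge1$ and $E\xi\otimes\xi\preceq I$. For $C(b/m)^{1/2}\le\epsilon\le1$, the operator norm of $m^{-1}\sum\xi_j\otimes\xi_j-E\xi\otimes\xi$ exceeds $\epsilon$ with probability at most $Cb\exp\{-m\epsilon^2/(Cb)\}$. The bound is free of the dimension, so it passes from matrices to $\ell^2$ by compression.
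\item[(I3)] (Laurent and Massart, 2000.) If $X\sim N(0,\Xi)$, then with probability at least $1-2e^{-x}$,
$$\big||X|^2-\tr\Xi\big|\le2(x\|\Xi\|\tr\Xi)^{1/2}+2x\|\Xi\|.$$
\end{itemize}
We also use the derivatives
\begin{equation}\label{deriv}
\frac{\partial S_{s\Lambda}}{\partial\log s}=S(I-S),\qquad
\frac{\partial\omega(s\Lambda)}{\partial\log s}=\int B\,d\mu-\omega,\qquad
\frac{\partial c(s\Lambda)}{\partial\log s}=\tr S^2,
\end{equation}
whose right sides are evaluated at $s\Lambda$.

\begin{lemma}\label{det}
For large $m$ and $\Lambda\in\K_m$, we have $m^\delta\le H\le Cm$, $\bar c\le C\min(H,m\eta_m)$, $\sup v\le C\bar c$, and
$$c\le C(\tr S^2+\log m),\qquad \sup B\le C\min(\bar c,\eta_m^{\delta/2}H).$$
\end{lemma}

\noindent{\bf Proof:} The first three assertions follow from the assumptions. By (\ref{deriv}), $c=\int_0^1\tr S_{s\Lambda}^2\,ds/s$. For $s\le m^{-C_0}$, bound the trace by $s\tr\Lambda$. For $m^{-C_0}<s\le s_0$, bound it by (A1). For $s>s_0$, bound it by $\tr S_\Lambda^2$. This gives
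$$c\le1+C_0^2\log m+C_0s_0^\delta c/\delta+\log(1/s_0)\tr S^2,$$
and a small constant $s_0$ proves the bound on $c$.

Write $\|g\|_\Lambda^2=\|g\|^2+|g|_\Lambda^2$. For every $g$ in the reproducing kernel space,
\begin{equation}\label{pyth}
\|\nu-g\|^2+|g|_\Lambda^2=\|\nu-\nu_\Lambda\|^2+|\nu_\Lambda|_\Lambda^2+\|g-\nu_\Lambda\|_\Lambda^2 .
\end{equation}
The choice $g=0$ gives $\|\nu_\Lambda\|_\Lambda\le\|\nu\|$, and hence $\sup B\le C\bar c$. The choice $g=\nu_{s\Lambda}$, with $s\le1$, gives $E\|\nu_{s\Lambda}-\nu_\Lambda\|_\Lambda^2\le\omega(s\Lambda)\le\omega/s$. Therefore
$$B(t)\le C\{1+v_{s\Lambda}(t)+v_\Lambda(t)\omega/s\}\le C(1+s^\delta c+\bar c\,\omega/s).$$
Take $s=\eta_m^{1/2}$ to finish. \done

Put $M_i=\Sigma_i^{-1}$ and $S_i=I-M_i$. Let $f_i$ be the vector of values of $\nu_i$ at the design points of subject $i$, and $u_i$ the vector of values of its residual $u_\Lambda$. Let $E_t$ denote expectation given the design.

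\begin{lemma}\label{design}
It is very likely that, for all $i$, $j$ and $\Lambda\in\N$,
\begin{gather*}
m(S_i)_{jj}=v(t_{ij})+o(\bar c),\qquad m(S_i^2)_{jj}=w(t_{ij})+o(\bar c),\\
\tr S_i=\tr S+o(\bar c),\quad \tr S_i^2=\tr S^2+o(\bar c),\quad \log\det\Sigma_i=\log\det(I+\Lambda)+o(\bar c),\\
E_tf_i^TM_if_i=m\omega+o(H),\quad E_t|u_i|^2=m\int B\,d\mu+o(H),\quad E_t|M_if_i-u_i|^2=o(H).
\end{gather*}
\end{lemma}

\noindent{\bf Proof:} Write $\Lambda(s,t)=\langle\varphi(s),\varphi(t)\rangle$ with $\varphi$ taking values in $\ell^2$. Put
$$T=\int\varphi\otimes\varphi\,d\mu,\qquad \xi=(I+T)^{-1/2}\varphi,\qquad \bar S=\int\xi\otimes\xi\,d\mu=T(I+T)^{-1}.$$
Then $v=|\xi|^2$ and $w=\langle\xi,\bar S\xi\rangle$, and $\bar S$ has the same nonzero eigenvalues as $S$. Let $\xi_j=\xi(t_{ij})$ and $\Delta_i=m^{-1}\sum_j\xi_j\otimes\xi_j-\bar S$.

By (I2) and Lemma \ref{det}, $\|\Delta_i\|\le\eta_m^{1/4}$ outside an event whose probability is smaller than every power of $1/m$. The same is true of each application of (I1) below, with $x=\log^2m$. We may therefore take a union over $i$ and $\N$. Standard matrix identities give
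$$m(S_i)_{jl}=\langle\xi_j,(I+\Delta_i)^{-1}\xi_l\rangle,\qquad \det\Sigma_i=\det(I+\Lambda)\det(I+\Delta_i),$$
$$m(S_i^2)_{jj}=\langle\xi_j,(I+\Delta_i)^{-1}(\bar S+\Delta_i)(I+\Delta_i)^{-1}\xi_j\rangle .$$
This proves the first line of the lemma. By (I1), the design averages of $v$ and $w$ are within $o(\bar c)$ of their integrals. This gives the two traces and shows that $\tr\Delta_i=o(\bar c)$. The trace norm of $\Delta_i$ is at most $C\bar c$. Hence $\log\det(I+\Delta_i)=\tr\Delta_i+O(\bar c\|\Delta_i\|)=o(\bar c)$.

For the third line, write $\nu_\Lambda=\langle\varphi,\beta\rangle$. The normal equation is $\beta=\int u\varphi\,d\mu$, and $\omega=\int B\,d\mu+E|\beta|^2$. Now $m^{-1}f_i^TM_if_i$ is the minimum over $\beta'$ of
$$m^{-1}\sum_j\{\nu_i(t_{ij})-\langle\varphi(t_{ij}),\beta'\rangle\}^2+|\beta'|^2.$$
Substituting $\beta'=\beta+(I+T)^{-1/2}g$ turns this expression into
$$m^{-1}|u_i|^2+|\beta|^2-2\langle\zeta_i,g\rangle+\langle g,(I+\Delta_i)g\rangle,\qquad
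\zeta_i=m^{-1}\sum_ju(t_{ij})\xi_j-\int u\xi\,d\mu .$$
The minimizer is $g=(I+\Delta_i)^{-1}\zeta_i$, and $M_if_i-u_i$ has entries $-\langle\xi_j,g\rangle$. Consequently
$$\big|f_i^TM_if_i-|u_i|^2-m|\beta|^2\big|\le2m|\zeta_i|^2,\qquad |M_if_i-u_i|^2\le2m|\zeta_i|^2 .$$
Apply (I1) to $u(t_{ij})\xi_j$, regarded as an element of the Hilbert space of square integrable $\ell^2$-valued functions of $\nu$. Its norm is at most $C\bar c$, and its second moment is at most $C\bar c\,\omega$. Thus
$$mE_t|\zeta_i|^2\le C(x\bar c\,\omega+x^2\bar c^2/m)\le Cx^2\eta_mH=o(H).$$
Finally, (I1) and the last bound of Lemma \ref{det} give
$$\Big|\sum_jB(t_{ij})-m\int B\,d\mu\Big|\le C\{(xm\omega\sup B)^{1/2}+x\sup B\}=o(H).$$
These bounds prove the third line. \done

Stack the subjects to form $f$, $u$, $e$, $M=\Sigma^{-1}$ and $\mathbf S=I-M$. Put $y=f+e$. Since $PW=0$, we have $Y^TPY=y^TPy$, and the prediction error at $\Lambda$ is $e-Py$.

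\begin{lemma}\label{expand}
It is very likely that, for all $\Lambda\in\N$,
\begin{align*}
y^TPy&=|e|^2+n(m\omega-\sigma^2\tr S)+o(nH),\\
|e-Py|^2&=n\Big(m\int B\,d\mu+\sigma^2\tr S^2\Big)+o(nH),\\
|(e-Py)-(\mathbf Se-u)|^2&=o(nH).
\end{align*}
\end{lemma}

\noindent{\bf Proof:} Condition on a design satisfying Lemma \ref{design}. Use (I3) with $x=C\log m$, where $C$ is large enough for a union over $\N$.

In setting (G), each of $M^{1/2}f$, $Mf$ and $Mf-u$ has a block diagonal covariance whose blocks have trace at most $CH$. Each squared norm therefore differs from its conditional mean by $O\{H(n\log m)^{1/2}\}=o(nH)$. In setting (F) these vectors are nonrandom given the design.

The quantities $e^T\mathbf Se$ and $|\mathbf Se|^2$ differ from their means by $O\{(n\bar c\log m)^{1/2}+\log m\}$. Given $f$, the cross terms $f^TMe$ and $f^TM\mathbf Se$ are centered normal with variance $O(nH)$. Since $H\ge m^\delta$, all these deviations are $o(nH)$. The identities
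$$y^TMy=|e|^2+f^TMf+2f^TMe-e^T\mathbf Se,\qquad e-My=\mathbf Se-Mf$$
now prove the lemma with $M$ in place of $P$.

It remains to treat $p>0$, in setting (G). We have $M-P=M^{1/2}\Pi M^{1/2}$, where $\Pi$ is the projection on the range of $M^{1/2}W$. The covariance of $M^{1/2}y$ has operator norm at most $CH$. So (I3) gives
$$|(M-P)y|^2\le y^T(M-P)y=|\Pi M^{1/2}y|^2\le CH(p+\log m)=o(nH).$$
This completes the proof. \done

\pf{Theorem \ref{law}} Write $F=F(m)$. We work on the very likely event on which Lemmas \ref{design} and \ref{expand} hold, $|e|^2=N\sigma^2\{1+o(1)\}$, and $|y|^2\le CN$.

\emph{Step 1: the selected covariance.} The eigenvalues of $\Sigma$ lie in $[1,1+m^{C_0}]$. By interlacing,
$$0\le\log\det\Sigma-\log\det(Q^T\Sigma Q)\le Cp\log m=o(nF).$$
Hence, for $\Lambda\in\N$,
\begin{equation}\label{crit}
\ell(\Lambda)-(N-p)\log|e|^2=(N-p)\log\Big\{1+\frac{m\omega-\sigma^2\tr S+o(H)}{m\sigma^2}\Big\}+n\log\det(I+\Lambda)+o(nH).
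\end{equation}
Here $\tr S=o(m)$ uniformly. Along any sequence with $\omega\to0$ we may linearize the logarithm, and the right side becomes $\{1+o(1)\}nH/\sigma^2$. By (A2) this applies to $\Lambda^*$, where the value is $\{1+o(1)\}nF/\sigma^2=o(N)$.

Choose $\tilde\Lambda\in\N$ within $m^{-2}$ of $\hat\Lambda$. Replacing $\hat\Lambda$ by $\tilde\Lambda$ changes $\Sigma$, $M$ and $P$ by at most $m^{-2}$ in operator norm. It therefore changes $\ell$, $N\hat R_m$, $N\hat V_m$ and $N\hat L_m$ by $o(nF)$. In particular $\ell(\tilde\Lambda)\le\ell(\Lambda^*)+o(nF)$. By (\ref{crit}), this first forces $\omega(\tilde\Lambda)=o(1)$. Linearizing at $\tilde\Lambda$ then gives
\begin{equation}\label{near}
H_m(\tilde\Lambda)=\{1+o(1)\}F .
\end{equation}
Also $\hat\sigma^2=\sigma^2+o(1)$ and $0\le\tr(M-P)\le p$. Thus, at $\tilde\Lambda$,
\begin{equation}\label{three}
m\hat R_m=m\int B\,d\mu+\sigma^2\tr S^2+o(F),\quad m\hat V_m=\sigma^2\tr S+o(F),\quad m\hat L_m=\sigma^2c+o(F).
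\end{equation}

\emph{Step 2: variation of the scale.} Let $\chi(s)=H_m(e^s\tilde\Lambda)$. Since $\K$ is closed under scaling, $\chi(s)\ge F$ for all $s$. From (\ref{deriv}) and $\tr S^2\le2c$ we obtain $|\chi'|\le2\chi$ and $|\chi''|\le4\chi$. Taylor's formula at $\pm s$ gives, for $0<s\le1$,
$$|\chi'(0)|\le\{\chi(0)-F\}/s+Cs\chi(0).$$
By (\ref{near}), $\chi'(0)=o(F)$. But (\ref{deriv}) also gives
$$\chi'(0)=m\int B\,d\mu+\sigma^2\tr S^2-m\omega .$$
Comparison with (\ref{three}) yields the key relations
\begin{equation}\label{key}
m\hat R_m=m\omega(\tilde\Lambda)+o(F),\qquad m(\hat R_m+\hat L_m)=F+o(F).
\end{equation}
By Lemma \ref{det} and (\ref{three}), $c(\tilde\Lambda)\le Cm\hat R_m+o(F)$. Hence $m\hat R_m\ge F/C$.

\emph{Step 3: variation of the sample size.} The function $x\mapsto H_x(\tilde\Lambda)$ is affine, has slope $\omega(\tilde\Lambda)$, and dominates $F(x)$. By (\ref{near}) and (\ref{key}), uniformly for $0<x\le2m$,
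\begin{equation}\label{super}
F(x)\le F(m)+(x-m)\hat R_m+o\{F(m)\}.
\end{equation}
Take $x=(1\pm\epsilon)m$ and use concavity. Since $F/m\le C\hat R_m$, we obtain the two-sided bound in the theorem.

We have $E\hat R_m^2\le C$, because $|e-Py|\le|e|+|y|$. The exceptional event therefore contributes $O(m^{-2})=o(F/m)$ to $\MSE_m$. It follows that for each $\epsilon$ and all large $k$,
$$(1-2\epsilon)F'\{(1+\epsilon)k\}\le\MSE_k\le(1+2\epsilon)F'\{(1-\epsilon)k\}.$$
As $F'$ is bounded and monotone, $\sum_{k\le m}F'(sk)=F(sm)/s+O(1)$ for fixed $s>0$. By concavity, $F(sm)/s$ lies between $F(m)$ and $F(m)/s$. Summing over $k$ and letting $\epsilon\to0$ gives $m\AM_m\sim F(m)$. With (\ref{key}), this proves (\ref{balance}). \done

\pf{Theorem \ref{iff}} (a) By Lemma \ref{det} and (\ref{three}), each of $\hat L_m$ and $\hat V_m$ is at most a constant times the other, up to $o(F/m)$. Concavity gives $F(x+1)\sim F(x)$. So the stated condition is equivalent to $\limsup_xF(2x)/F(x)<2$.

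Suppose that it holds. Then (\ref{super}) at $x=m/2$ gives, for some $\epsilon>0$,
$$m\hat R_m\le2\{F(m)-F(m/2)\}+o(F)\le(1-\epsilon)F .$$
By (\ref{key}), $m\hat L_m\ge\epsilon F/2$. Hence $\hat R_m=O_p(\hat V_m)$.

Conversely, suppose that $\hat R_m=O_p(\hat V_m)$. Since $m\hat R_m\ge F/C$, there is an $\epsilon>0$ such that $m\hat L_m\ge\epsilon F$ with probability at least $1/2$ for all large $m$. Then (\ref{key}) and (\ref{super}) at $x=2m$ give $F(2m)\le\{2-\epsilon+o(1)\}F(m)$.

(b) Suppose that $\hat L_m/\hat R_m\to a$. Then $m\hat R_m/F\to1/(1+a)$ in probability. This ratio is bounded on the very likely event, whose complement is negligible as in Step 3. Hence $m\,\MSE_m/F\to1/(1+a)$ as well. The partial sums $U_m=\sum_{k\le m}\MSE_k$ therefore satisfy
$$\log(U_m/U_{m-1})\sim\{(1+a)m\}^{-1}.$$
So $U_m$ is regularly varying with index $1/(1+a)$, and $\MSE_m$ is regularly varying with index $-a/(1+a)$.

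Conversely, if $\MSE_m$ has this index, then $F(m)\sim U_m$ has index $1/(1+a)$, by Karamata's theorem on partial sums. Apply (\ref{super}) at $x=(1\pm\epsilon)m$ and let $\epsilon\to0$. This gives $m\hat R_m/F\to1/(1+a)$, and (\ref{key}) finishes the proof. \done

\pf{Theorem \ref{cover}} (a) Let the index be $-\rho$. By the preceding proof, $\hat L_m=\{\rho+o_p(1)\}F(m)/m$ and $\MSE_m\sim(1-\rho)F(m)/m$. The function $F$ does not depend on $n$, and the half-sample satisfies the same assumptions, with a larger $C_0$. Hence $\hat L'_m/\hat L_m\to2^\rho$ and $\hat\rho\to\rho$ in probability, which proves (a).

(b) Let $\N_0$ consist of the kernels in $\N$ with $H\le(1+\epsilon_m)F$. Here $\epsilon_m\to0$ is the nonrandom bound in (\ref{near}). Condition (H) holds uniformly on $\N_0$. By Step 2, the number $\bar R=\int(B+\sigma^2w/m)\,d\mu$ is of exact order $F/m$ there.

Given the design, the entry $(\mathbf Se-u)_{ij}$ is centered normal with variance
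$$\sigma^2(S_i^2)_{jj}+B(t_{ij})=\sigma^2w(t_{ij})/m+B(t_{ij})+o(F/m).$$
By (H), (I1) and Lemma \ref{det}, it is very likely that the average absolute deviation of these variances from $\bar R$ is $o(F/m)$, throughout $\N_0$. Fix a bounded Lipschitz function $g$. The subjects are independent and $\log|\N|=o(n)$. Hoeffding's inequality therefore shows that
$$N^{-1}\sum_{i,j}g\{(\mathbf Se-u)_{ij}/\bar R^{1/2}\}$$
converges in probability to the standard normal mean of $g$, uniformly on $\N_0$. Apply this at $\tilde\Lambda$ and use the last line of Lemma \ref{expand}. The empirical distribution of $(\hat A_{ij}-A_{ij})/\hat R_m^{1/2}$ thus converges in probability to the standard normal distribution.

Next, Lemma \ref{design}, (H), (I1) and the bound $\tr(M-P)\le p$ give
$$N^{-1}\sum_{i,j}|\hat v_{ij}-\hat V_m|=o_p(\hat R_m).$$
Since $\Phi$ is uniformly continuous, the coverage formula follows. Under the condition in (a), Theorem \ref{iff} shows that $\widetilde{\mathrm{mse}}/\hat V_m=O_p(1)$ and $\widetilde{\mathrm{mse}}/\hat R_m\to1$. This proves the last assertion. \done

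In the remaining proofs the parameters in the search set are bounded by a power of $m$. We take the net to be a fine one in the parameters, so that $\hat\Lambda$ and $\tilde\Lambda$ have asymptotically the same parameters. We also use the following results (Bingham, Goldie and Teugels, 1987, Theorems 1.6.4, 1.6.5 and 1.7.4). Let $U$ be a nondecreasing function on $[0,\infty)$, and let $0<\rho\le1$. Then $\int dU(y)/(y+\tau)$ is regularly varying in $\tau$ with index $-\rho$ if and only if $U$ is regularly varying with index $1-\rho$. For $\rho<1$, this is also equivalent to regular variation of $\int_\tau^\infty dU(y)/y$ with index $-\rho$.

\pf{Theorem \ref{guo}} (a) The eigenvalues $\rho_j$ of the penalty, and the reciprocals of the eigenvalues of $\Gamma$, are both asymptotic to $(\pi j)^{2r}$ (Naimark, 1967). Put $c_r=\pi^{-1}\int_0^\infty(1+x^{2r})^{-1}dx$. Integration by parts gives $\int_0^\infty\log(1+x^{-2r})\,dx=2r\pi c_r$. Hence, as $\tau\to\infty$,
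\begin{equation}\label{weyl}
\tr S_{\tau\Gamma}\sim c_r\tau^{1/(2r)},\qquad c(\tau\Gamma)\sim(2r-1)c_r\tau^{1/(2r)} .
\end{equation}
Let $\Lambda_0$ be $\Lambda$ with all $\Omega_l$ set to zero. Its eigenvalues are products of those of $\Gamma$ and those of $\mathrm{diag}(\tau_l)EZZ^T$. So (\ref{weyl}) applies to each of $q$ blocks. Adding the $\Omega_l$ is a nonnegative perturbation of rank at most $qr$. On $\K_m$ it changes $\tr S$ by at most $qr$ and $c$ by $O(\log m)$. Thus, whenever $c=O(F)$ and $F\ge m^\delta$,
$$c=(2r-1)\tr S+o(F).$$
By (\ref{three}), the formula for $\hat L_m$ follows once the assumptions are checked.

Let $\bar\tau=\max_l\tau_l$. The Sobolev inequality states that $\|g\|_\infty^2\le Ch^{-1}(\|g\|^2+h^{2r}\|g^{(r)}\|^2)$ for $h\le1$. It gives $v_{s\Lambda}\le C\{1+(s\bar\tau)^{1/(2r)}\}$. Also $1+c(\Lambda)\ge1+c(\Lambda_0)\ge\bar\tau^{1/(2r)}/C$. These bounds prove (A1).

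Let $\omega_\infty$ be the value of $\omega$ when the polynomial parts are unpenalized. For all $\Omega_l$,
\begin{equation}\label{diffuse}
H_m(\Lambda)\ge m\omega_\infty+\sigma^2c(\Lambda_0).
\end{equation}
Suppose that $\bar\tau\le m^{2r}$. The Taylor coefficients at zero, up to order $r-1$, of the minimizer defining $\omega_\infty$ have squared norm at most $Cm^{2r}\|\nu\|^2$. Hence the choice $\Omega_l=m^{2r+2}I$ attains (\ref{diffuse}) up to $O(\log m)$.

We have $\omega_\infty\ge C^{-1}/(1+\bar\tau)$, because $\nu$ is not a polynomial. When all $\tau_l$ equal $\tau$, interpolation of Sobolev spaces gives $\omega_\infty\le C\tau^{-\min(s,r)/r}$. Therefore
$$m^{1/(2r+1)}/C\le F(m)\le Cm^{1/\{2\min(s,r)+1\}} .$$
This proves (A2). It also shows that the search set contains near-minimizers, which proves (A3). The remaining claims in (a) follow from Theorems \ref{law} and \ref{iff}.

(b) Put $h=\tau^{-1/(2r)}$ and $c_1=(2r-1)c_r\sigma^2$. Here $\omega_\infty=\omega_*(h)$. By (\ref{weyl}) and the near-attainment of (\ref{diffuse}),
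$$F(m)\sim\inf_h\{m\omega_*(h)+c_1/h\}.$$
Moreover, any sequence with $H_m(\Lambda)\sim F$ has $h\to0$ and
\begin{equation}\label{reduce}
m\omega(\Lambda)=m\omega_*(h)+o(F),\qquad \sigma^2c(\Lambda)=c_1/h+o(F).
\end{equation}
With $s_j=(1+h^{2r}\rho_j)^{-1}$, we have
$$\omega_*(h)=\sum_j(1-s_j)\gamma_j,\qquad \alpha(h)=r\,\frac{\sum_js_j(1-s_j)\gamma_j}{\sum_j(1-s_j)\gamma_j},\qquad \Big|\frac{d\log\alpha(h)}{d\log h}\Big|\le4r .$$
Apply the argument of Step 2 to $m\omega_*(h)+c_1/h$ as a function of $\log h$. It gives $2\alpha(h)m\omega_*(h)=c_1/h+o(F)$. By (\ref{three}), (\ref{key}) and (\ref{reduce}), we get $\hat L_m/\hat R_m=2\alpha(\hat h)+o_p(1)$. This is (\ref{local}).

The Lipschitz bound shows that $\omega_*$ is regularly varying with index $2\alpha$ if and only if $\alpha(h)\to\alpha$. Both sufficiency statements therefore follow from (\ref{local}).

For necessity, suppose that the ratio converges to $\alpha/(r-1/2)>0$. Choosing points in events of positive probability, we obtain nonrandom bandwidths $h_m$ with
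$$\alpha(h_m)\to\alpha,\qquad c_1/h_m\sim2\alpha F(m)/(1+2\alpha).$$
Then $h_m\to0$ and $h_{m+1}/h_m\to1$. The Lipschitz bound gives $\alpha(h)\to\alpha$ as $h\to0$. If only $\hat R_m=O_p(\hat V_m)$ holds, the same choice gives $\alpha(h_m)\ge1/C$ and $1/h_m\asymp F(m)$. The ratios $h_{m+1}/h_m$ are then bounded above and below, so $\liminf\alpha(h)>0$.

The statement about $\sum_{j>k}\gamma_j$ follows from the quoted Tauberian results. Take $U(y)=\sum_{\rho_j\le y}\rho_j\gamma_j$, so that $\omega_*(h)=\int dU(y)/(y+h^{-2r})$.

The polished tail condition says that $\sum_{j\ge k}\gamma_j\le C\sum_{k\le j\le Ck}\gamma_j$ for all large $k$. Take $k=\lceil1/h\rceil$. Then $s_j$ is bounded below for $j\le Ck$, and $1-s_j$ is bounded below for $j\ge k$. So the condition gives $\omega_*(h)\le C\sum s_j(1-s_j)\gamma_j$, and hence $\liminf\alpha(h)>0$.

(c) Use the subscript $\infty$ for the smoother with unpenalized polynomials at the same $h$. We have $0\preceq S_\infty-S\preceq I$ and $\tr(S_\infty-S)\le r$. So $v$ and $w$ differ from $v_\infty$ and $w_\infty$ by $O(1)$ in $L^1$. By (\ref{reduce}),
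$$E\|u-u_\infty\|^2\le\omega-\omega_*(h)=o(F/m).$$
It is therefore enough to check (H) for this smoother.

Restricting functions from the real line to $[0,1]$ shows that $v_\infty(t)\ge c_r/h$ for every $t$. Also $\int v_\infty\sim c_r/h$. Hence $hv_\infty\to c_r$ in $L^1$. Next, $w_\infty=v_\infty-\partial v_\infty/\partial\log\tau$, and the second derivative of $v_\infty$ in $\log\tau$ is at most $v_\infty$ in absolute value. Taking difference quotients gives $hw_\infty\to\{1-1/(2r)\}c_r$ in $L^1$.

If $E\|\nu\|_{H^r}^2<\infty$, dominated convergence gives $\omega_*(h)\sim h^{2r}E\|\nu^{(r)}\|^2$ and $\int B_\infty=o\{\omega_*(h)\}$. This settles that case.

In the other case, $\nu_0$ has approximation error $o(h^{2\alpha})$. By the triangle inequality it suffices to treat $\nu=X$. Define
$$\Psi(J)=E\min_g\int_0^J\{(X-g)^2+(g^{(r)})^2\},$$
and let $B_J(t)$ be the mean square of the residual in this problem. Up to polynomials of degree less than $r$, the law of $X$ is invariant under translation. So $\Psi$ is positive and superadditive. Convolving $X$ with a smooth compactly supported kernel that reproduces these polynomials shows that $\Psi(J)\le CJ$. Thus $\Psi(J)/J$ has a finite positive limit. Self-similarity gives $\omega_*(h)=h^{2\alpha+1}\Psi(1/h)$, which is regularly varying with index $2\alpha$.

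It remains to show that $B_J$ is within $o(J)$ of a constant in $L^1[0,J]$. Fix $\epsilon>0$, take $J_0$ large, and then take $J$ much larger. For $0\le s<J_0$, consider the blocks $[s+kJ_0,s+(k+1)J_0]$ contained in $[0,J]$. Apply (\ref{pyth}) on each block to the global minimizer. The total expected squared distance between the global and the blockwise residuals is then at most
$$\Psi(J)-(J/J_0-2)\Psi(J_0)\le\epsilon J .$$
So, in $L^2[J_0,J-J_0]$, the function $B_J^{1/2}$ is within $(\epsilon J)^{1/2}$ of the periodic extension of $B_{J_0}^{1/2}(\cdot-s)$. This holds for every $s$. Averaging over $s$ shows that it is within the same distance of a constant. The two end intervals contribute at most $\Psi(J)-\Psi(J-2J_0)=o(J)$ to $\int B_J$. Since $\int B_J\le CJ$, the claim follows. Rescaling proves (H), and Theorem \ref{cover} gives the two limits. \done

\pf{Theorem \ref{matern}} Put $b=1+2\alpha_w/d$, and let $\lambda_j$ be the working Fourier coefficients. The functions $v$ and $w$ are constant. In setting (G), so is $B$, which proves (H). Riemann sums give $\tr S\asymp\tau^{1/b}$ and $c\sim(b-1)\tr S$ as $\tau\to\infty$, uniformly over compact sets of $(\alpha_w,\varrho)$. This proves (A1). Once (A2) is checked, it also gives (A3) and $\hat L_m=(\hat b-1)\hat V_m+o_p(\hat R_m)$, where $\hat b$ is the fitted value of $b$.

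(a) Put $\rho_j=\tau/\lambda_j$ and $U(y)=\sum_{\rho_j\le y}\rho_j\gamma_j$. Then $\omega=\int dU(y)/(y+\tau)$, and $U$ is regularly varying with index $\{1-2\alpha/(db)\}_+$.

For a single path, replace $\gamma_j$ by the squared modulus of the realized coefficient. These are independent apart from the pairing of $j$ and $-j$. If $U$ is unbounded, Kolmogorov's strong law shows that the realized sum is almost surely asymptotic to $U$. If $U$ is bounded, the realized sum converges almost surely to a positive limit. The paths are almost surely continuous, and hence bounded.

In all cases $\omega$ is regularly varying in $h=\tau^{-1/b}$ with index $a=\min(b,2\alpha/d)$. This gives (A2). The argument for (\ref{local}) then gives $\hat L_m/\hat R_m\to a$. Thus $\hat R_m/\hat V_m\to(b-1)/a$, which is the stated limit.

(b) Put $g_j=m\gamma_j/\sigma^2$, $J=m^{1/(2\alpha+d)}$ and $\phi(x)=x-1-\log x\ge0$. Direct calculation gives
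$$\frac{H_m(\Lambda)}{\sigma^2}=\sum_j\log(1+g_j)+\sum_j\phi\Big(\frac{1+g_j}{1+\lambda_j}\Big).$$
The first sum is asymptotic to a positive multiple of $J^d$. Choosing $\alpha_w=\alpha$ and matching the scale makes the second sum $o(J^d)$. Hence $F$ is regularly varying with index $d/(2\alpha+d)$, and (A2) holds. By Theorem \ref{iff}, $\hat L_m/\hat R_m\to2\alpha/d$.

Every near-minimizer also has second sum $o(J^d)$. On the annulus $J\le|j|\le2J$ the $g_j$ are bounded above and below. So $\lambda_j/g_j\to1$ for all but a vanishing fraction of the $j$ in the annulus. There $\lambda_j/g_j$ is asymptotically proportional to $|j|^{2\alpha-2\alpha_w}$, which forces $\alpha_w\to\alpha$. Thus $\hat b-1\to2\alpha/d$ in probability, and $\hat R_m/\hat V_m\to1$. \done

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

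Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368.

Chen, H. and Wang, Y. (2011). A penalized spline approach to functional mixed effects model analysis. \emph{Biometrics} 67, 861--870.

Guo, W. (2002a). Functional mixed effects models. \emph{Biometrics} 58, 121--128.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. \emph{J. Amer. Statist. Assoc.} 79, 853--862.

Karvonen, T. and Bachoc, F. (2021). Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification. arXiv:2110.02810, revised version.

Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. \emph{Ann. Statist.} 50, 1038--1065.

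Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. \emph{J. R. Stat. Soc. B} 75, 725--741.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

Maiti, T., Safikhani, A. and Zhong, P.-S. (2018). Uncertainty estimation in functional linear models. arXiv:1801.09338.

Marra, G. and Wood, S. N. (2012). Coverage properties of confidence intervals for generalized additive model components. \emph{Scand. J. Statist.} 39, 53--74.

Morris, J. S. and Carroll, R. J. (2006). Wavelet-based functional mixed models. \emph{J. R. Stat. Soc. B} 68, 179--199.

Naimark, M. A. (1967). \emph{Linear Differential Operators, Part I}. Ungar.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.} 83, 1134--1143.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

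Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.} 85, 163--171.

Rivera, R. (2026). Robust prediction variance estimation for Gaussian process regression under covariance smoothness misspecification. arXiv:2606.04322.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. \emph{Electron. J. Stat.} 9, 2475--2527.

Stein, M. L. (1993). Spline smoothing with an estimated order parameter. \emph{Ann. Statist.} 21, 1522--1544.

Szab\'o, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43, 1391--1428.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

Verd\'u, S. (2010). Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56, 3712--3720.

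Wahba, G. (1983). Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{J. R. Stat. Soc. B} 45, 133--150.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. \emph{Ann. Statist.} 13, 1378--1402.

\endgroup
\end{document}
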